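\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\CMEC}{\textsc{CMEC}}
\newcommand{\DMEC}{\textsc{DMEC}}
\newcommand{\CDW}{\textsc{CDW}}
\newcommand{\DDW}{\textsc{DDW}}
\newcommand{\MoV}{\mathrm{MoV}}
\newcommand{\DoW}{\mathrm{DoW}}
\newcommand{\NP}{\mathit{NP}}
\newcommand{\RP}{\mathit{RP}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fq}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Multi-Winner Election Control via Social Influence Is NP-Hard to Approximate Even with $n^{1-\eps}$ Times the Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In multi-winner election control via social influence, a campaign chooses $B$ seeds among $n$ voters and spreads a message that promotes or demotes the candidates of a target party. Abouei Mehrizi and D'Angelo proved that the best achievable change in the party's seats, or in its margin of seats, is $\NP$-hard to approximate within any factor. Their theorem concerns algorithms that respect the budget.

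We show that the hardness survives an almost linear violation of the budget. Fix any number $t\geq2$ of parties, any number $k\geq 1$ of seats, and any non-constant scoring rule. Unless $P=\NP$, no polynomial-time algorithm that uses $n^{1-\eps}B$ seeds achieves a $2^{-\mathrm{poly}(n)}$ fraction of the optimum for $B$ seeds, in either the constructive or the destructive case. Unless $\NP=\RP$, this holds already for $B=1$. For the number of seats, the exponent is optimal. The hard instances have exponentially small edge weights and optima. With weights in $\{1/2,1\}$ we exclude $n^{1/2-\eps}B$ seeds and the factor $2^{-\sqrt n}$.

For plurality we also obtain gaps of whole seats. If $t\geq3$ and $k\geq2$, the margin is $\NP$-hard to approximate with any number of seeds, even under deterministic diffusion. If $k$ is part of the input, it is $\NP$-hard to tell whether $B$ seeds move almost one seat in expectation or $2^{\log^{1-\eps}n}B$ seeds move almost none.
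\end{abstract}

\begin{keyword}
Computational Social Choice \sep Election Control \sep Social Influence \sep Bicriteria Approximation \sep Hardness of Approximation.
\end{keyword}
\end{frontmatter}

\section{Introduction}
A political message posted by a few users of a social network can reach many voters and alter their rankings of the candidates. Election control via social influence asks how hard it is to choose these first users, called seeds~\cite{WV}. In a parliamentary election the natural measure of success is the number of seats. A \emph{constructive} campaign tries to win seats for a target party, and a \emph{destructive} one tries to take them away.

Abouei Mehrizi and D'Angelo~\cite{AD} formalized this problem with two objectives, the \emph{difference of winners} and the \emph{margin of victory}. Their main result is that both are $\NP$-hard to approximate within any factor $\alpha>0$. In their reduction a seat changes hands only if the $B$ seeds cover an entire deterministic network. A campaign that can afford $O(\log n)$ times more seeds overcomes this obstacle with the greedy algorithm for set cover. It is therefore natural to ask whether a larger budget always makes the problem approximable.

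\paragraph{Our results}
We show that it does not. An $(\alpha,\rho)$-approximation uses at most $\rho B$ seeds and achieves $\alpha$ times the optimum for $B$ seeds, so the theorem of~\cite{AD} is the case $\rho=1$.

Our main result, Theorem~\ref{th:main}, excludes $\alpha=2^{-\mathrm{poly}(n)}$ and $\rho=n^{1-\eps}$ unless $P=\NP$. It holds for both objectives and both kinds of campaign, for every fixed number $t\geq2$ of parties and $k\geq1$ of seats, and for every non-constant scoring rule. Unless $\NP=\RP$, it holds with $B=1$: an efficient algorithm with $n^{1-\eps}$ seeds cannot compete with the best single seed. For the difference of winners, seeding all voters is optimal, so the exponent cannot be improved. If all edge weights are $1/2$ or $1$, we exclude $\alpha=2^{-\sqrt n}$ and $\rho=n^{1/2-\eps}$.

Like the theorem it strengthens, Theorem~\ref{th:main} is about multiplicative guarantees. Its instances have an exponentially small optimum, so it does not exclude additive guarantees. We therefore add two results for plurality in which the gap is measured in whole seats. For $t\geq3$ and $k\geq2$, it is $\NP$-hard to tell whether $B$ seeds change the margin by $\lfloor k/2\rfloor$ or no seed set of any size changes it (Theorem~\ref{th:mov}). When $k$ is part of the input, a gap of $1-\eps$ against $\eps$ expected seats remains $\NP$-hard for $\rho=2^{\log^{1-\eps}n}$ (Theorem~\ref{th:seat}).

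\paragraph{Outline}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} recalls the model. Section~\ref{sec:hard} proves the main theorem, and Section~\ref{sec:seats} treats gaps of whole seats. Section~\ref{sec:upper} records two simple upper bounds that delimit these results. Section~\ref{sec:concl} lists open questions.

\section{Related Works}\label{sec:related}
Kempe et al.~\cite{KKT} showed that the expected number of influenced nodes can be maximized within a factor arbitrarily close to $1-1/e$. Wilder and Vorobeychik~\cite{WV} applied their framework to single-winner elections. They approximated the margin of votes within a constant, and proved that the probability of victory is $\NP$-hard to approximate within any factor. Their bicriteria algorithm relaxes the winning margin and keeps the budget. For $k=1$ our instances ask precisely for the probability of changing the winner, so Theorem~\ref{th:main} strengthens their hardness result too. Cor\`o et al.~\cite{CCDP} considered general scoring rules, and Castiglioni et al.~\cite{CFGL} considered messages on several candidates and changes to the network.

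The closest work is~\cite{AD}. Besides the hardness theorem, it gives constant-factor algorithms for straight-party voting, where votes are counted instead of seats. A sequel~\cite{AD2} proves hardness for the linear threshold model and for arborescences. These hardness results do not allow extra seeds. Logarithmic lower bounds on the number of extra seeds are known for two related problems: robust influence maximization~\cite{HK}, and reaching a given number of nodes with a given probability~\cite{ZCSWZ}. We are not aware of an earlier superlogarithmic bound for the problems of~\cite{AD}.

Our proofs borrow several ideas. Umans~\cite{U} obtained polynomial inapproximability by encoding a witness so that even a much larger solution determines a short list of candidate witnesses. Sivakumar~\cite{S} combined list decoding with the isolation theorem of Valiant and Vazirani~\cite{VV}, as we do for $B=1$. Our code is that of Parvaresh and Vardy~\cite{PV}, analyzed as by Guruswami et al.~\cite{GUV}. The new ingredient is a butterfly-like network that forces a good seed set to reveal a codeword, although every node may be seeded and the number of seeds is almost the size of the network. Theorem~\ref{th:mov} uses the classical encoding of cliques by precedence constraints~\cite{JN}. Theorem~\ref{th:seat} adapts the usual passage from probabilistically checkable proofs to minimum monotone satisfying assignments (see~\cite{DS}).

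\section{Multi-winner Election Control}\label{sec:model}
We use the model of~\cite{AD}.

\paragraph{Model for influence diffusion}
The $n$ voters form a directed graph $G=(V,E)$. Each edge has a rational weight in $[0,1]$, written in binary. In the Independent Cascade Model, each edge is \emph{live} independently with probability equal to its weight. The voters activated by a seed set $S$ are those reachable from $S$ along live edges~\cite{KKT}. An instance is \emph{deterministic} if all weights are $1$.

\paragraph{Model for multi-winner election control}
There are $k$ seats and $t$ parties $C_j=\{c^j_1,\dots,c^j_k\}$. The members of $C_1$ are \emph{targets}, and all other candidates are \emph{opponents}. Each voter ranks all candidates and gives $f(i)$ points to the one in position $i$. The function $f$ is non-increasing, non-constant and rational, and we scale it to be integral. Plurality has $f(1)=1$ and $f(i)=0$ for $i>1$. The $k$ highest scores win. Ties favor the smaller party index, and then the smaller candidate index.

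Active voters update their lists. In the constructive case, each target that has some opponent above it moves up one position. In the destructive case, each target that has some opponent below it moves down one position. The other targets stay, and the opponents fill the remaining positions in their original order.

\paragraph{Objective Functions}
Let $\F(C_j,S)$ be the expected number of seats of $C_j$ after the diffusion from $S$, and let $\Delta(S)=\F(C_1,S)-\max_{j\geq2}\F(C_j,S)$. In the constructive case, the difference of winners and the margin of victory are
\[
\DoW(S)=\F(C_1,S)-\F(C_1,\emptyset),\qquad \MoV(S)=\Delta(S)-\Delta(\emptyset).
\]
In the destructive case both signs are reversed. Given a budget $B\geq1$, the problems \CDW{} and \DDW{} ask to maximize the constructive and the destructive $\DoW$ subject to $|S|\leq B$. The problems \CMEC{} and \DMEC{} ask the same for $\MoV$.

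An \emph{$(\alpha,\rho)$-approximation} is a deterministic polynomial-time algorithm that returns a set $S$ with $|S|\leq\rho(n)B$ whose value is at least $\alpha(n)$ times the optimum for budget $B$.

\section{Hardness Results}\label{sec:hard}
We begin with the idea of the reduction. If an edge of cost $z$ is live with probability $2^{-\Gamma z}$ for a large $\Gamma$, then the probability of reaching a set of terminals is governed by the cheapest way to connect them to the seeds. A small \emph{checker} can be connected cheaply only by choosing a satisfying assignment of a formula. Since extra seeds can be placed inside a checker, we use many more checkers than the algorithm has seeds.

Each checker also needs a few hash values of its assignment, and a \emph{relay} delivers them. At the top of the relay, a node holds a long label and serves all checkers. Further down, labels get shorter and each node serves fewer checkers. All levels have the same size, so the algorithm can seed only a small fraction of each. An edge costs as much as the number of checkers below it, while an incorrect label helps only a few of them. A good seed set must therefore point to many correct labels, and from these we recover a satisfying assignment.

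\begin{thrm}\label{th:main}
Fix $t\geq2$, $k\geq1$, a non-constant scoring function $f$, a real $\eps\in(0,1/2)$, and an integer $d\geq1$. The following hold for each of \CMEC, \CDW, \DMEC, and \DDW.
\begin{enumerate}
\item[(a)] Unless $P=\NP$, there is no $(2^{-n^d},n^{1-\eps})$-approximation.
\item[(b)] Unless $\NP=\RP$, there is none even for instances with $B=1$.
\item[(c)] For instances with all weights in $\{1/2,1\}$, statements (a) and (b) hold with $(2^{-\sqrt n},n^{1/2-\eps})$ in place of $(2^{-n^d},n^{1-\eps})$.
\end{enumerate}
\end{thrm}

We first build and analyze a graph with edge costs, and then turn it into an election.

\paragraph{Encoding of assignments}
Let $L\geq4$ be a constant, to be chosen later. Let $\varphi$ be a CNF formula with $N\leq|\varphi|$ variables. Take the least prime
\[
q>(200L|\varphi|)^{L+1},
\]
which is polynomial in $|\varphi|$. Let $\Fq$ be the field with $q$ elements, and put $h=\lfloor q/(2(L+1)N)\rfloor$. Since $h\geq q/(4(L+1)N)$, we have $h^{L+1}>q^L$.

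We use two standard algorithms. An irreducible polynomial $R\in\Fq[X]$ of degree $N$ can be found deterministically in time $\mathrm{poly}(q,N)$~\cite{Sh}. The roots of a nonzero polynomial over the field $\Fq[X]/(R)$ can be found deterministically in time polynomial in $q$, $N$ and its degree~\cite{Be}.

Identify an assignment $w\in\{0,1\}^N$ with the polynomial $\sum_j w_jX^{j-1}$, and let $w^{(i)}=w^{h^i}\bmod R$ for $0\leq i\leq L$. For $y\in\Fq$ define the affine function
\[
g_{y,w}(p)=w^{(0)}(y)+\sum_{i=1}^L p_i\,w^{(i)}(y),\qquad p\in\Fq^L .
\]
We call the elements of $\Fq^L$ \emph{points}. We will use that two distinct affine functions agree on at most a $1/q$ fraction of their domain.

\paragraph{The graph}
For a nonempty $Y\subseteq\Fq$, put $D=|Y|$ and $\Lambda=24DL$. The directed graph $H_Y$ has the following parts.
\begin{itemize}
\item \emph{Relay.} For $0\leq i\leq L$, level $i$ has a node $(y,x,\tau,g)$ for every $y\in Y$, every \emph{address} $x\in\Fq^i$, every \emph{tag} $\tau\in\Fq$, and every affine $g:\Fq^{L-i}\to\Fq$. For $i<L$ and $\xi\in\Fq$, this node has an edge of cost $q^{L-i-1}$ to $(y,x\xi,\tau,g(\xi,\cdot))$. Nodes of level $L$ are \emph{leaves}. For an assignment $w$ we write
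\[
u(y,x,w)=\big(y,\;x,\;w(y),\;g_{y,w}(x,\cdot)\big).
\]
\item \emph{Root.} There is a node $o$, with an edge of cost $0$ from every node of level $0$.
\item \emph{Checkers.} For each point $p$, take a Boolean circuit whose inputs are $w$ and one bit $z_v$ for each leaf $v$ with address $p$. It accepts if and only if $w$ satisfies $\varphi$ and $\{v:z_v=1\}=\{u(y,p,w):y\in Y\}$. Convert it to a CNF formula $\psi_p$ by adding a variable for each gate. Add unused variables so that all $\psi_p$ have the same number $M$ of variables.

The checker of $p$ has a node for each of the $2M$ literals, and a \emph{terminal} for each variable and each clause. Each literal has edges of cost $0$ to its variable and to the clauses that contain it. Each literal has exactly one incoming edge, of cost $\Lambda$. This edge comes from the leaf $v$ if the literal is the positive literal $z_v$, and from $o$ otherwise.
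\end{itemize}

The circuits can compute $w^{(i)}$ by repeated squaring. As $|\varphi|,L\leq q$, their size is bounded by a polynomial in $q$ that does not depend on $L$. Each level of the relay has $Dq^{L+2}$ nodes. Hence there is an absolute integer constant $\kappa\geq4$ such that $M\leq q^{\kappa-3}$ and $H_Y$ has at most $q^{L+\kappa}$ nodes and edges in total. There are at least $q^L$ terminals, and every cost is at most $q^L$. From now on $L>\kappa$, and we set
\[
K=q^{L-\kappa},\qquad W=(DL+\Lambda M)q^L .
\]

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, then some $D$ nodes of $H_Y$ reach all terminals through an edge set of cost $W$.
\end{lemma}
\begin{proof}
Let $w$ satisfy $\varphi$. Start from the nodes $u(y,x,w)$ with $y\in Y$ and $x$ empty. Take all edges of cost $0$, and all relay edges between nodes of the form $u(y,x,w)$. For each $y$ and each level $i\geq1$, we take $q^i$ edges of cost $q^{L-i}$ into that level, for a total of $DLq^L$. In each checker, take the edges into the $M$ true literals of a satisfying assignment of $\psi_p$ that extends $w$. Their tails are reached, and so are all terminals.
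\end{proof}

\paragraph{Recovering an assignment}
Call a set $S$ of nodes of $H_Y$ \emph{cheap} if $|S|\leq K$ and $S$ reaches all but at most $K$ terminals through an edge set of cost at most $W+q^L$. Let $Z(S)$ be the set of heads of the relay edges with tail in $S$, so that $|Z(S)|\leq q|S|$. We regard the relay of every $H_Y$ as a part of the relay of $H_{\Fq}$.

A set $Z$ of relay nodes \emph{exposes} $w$ at the point $p$ if, for at least $q/2$ values $y\in\Fq$, there is a prefix $x$ of $p$ with $u(y,x,w)\in Z$. We call $Z$ \emph{revealing} if $|Z|\leq q^{L-1}$ and, at each of at least $q^L/4$ points, it exposes some satisfying assignment of $\varphi$. The assignment may depend on the point.

\begin{lemma}\label{lem:decode}
Given a revealing set $Z$, a satisfying assignment of $\varphi$ can be found in polynomial time.
\end{lemma}
\begin{proof}
For a point $p$, consider the affine functions $g':\Fq^L\to\Fq$ such that $g'(x,\cdot)=g$ for some $(y,x,\tau,g)\in Z$ with $x$ a prefix of $p$. Let $A_p\subseteq\Fq^{L+1}$ be the set of their coefficient vectors. A node of level $i$ contributes $q^i$ vectors for a $q^{-i}$ fraction of the points. So the average of $|A_p|$ is at most $|Z|\leq q^{L-1}$, and at most a $1/q$ fraction of the points have $|A_p|>q^L$. Hence $Z$ exposes a satisfying assignment $w$ at some point $p$ with $|A_p|\leq q^L$. The algorithm tries all points that satisfy this size bound.

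Since $|A_p|<h^{L+1}$, linear algebra gives a nonzero $Q\in\Fq[T_0,\dots,T_L]$ that vanishes on $A_p$ and has degree less than $h$ in each variable. The polynomial $Q(w^{(0)}(X),\dots,w^{(L)}(X))$ has degree less than $(L+1)hN\leq q/2$. It has at least $q/2$ roots, because $w$ is exposed at $p$. Thus it is zero. Reducing modulo $R$, we see that $w$ is a root in $\Fq[X]/(R)$ of
\[
Q^*(T)=Q(T,T^h,\dots,T^{h^L}).
\]
Distinct monomials of $Q$ give distinct powers of $T$, so $Q^*$ is nonzero, and its degree is less than $h^{L+1}$. We compute its roots and test those with coefficients in $\{0,1\}$ on $\varphi$.
\end{proof}

The next lemma is the core of the reduction.

\begin{lemma}\label{lem:sound}
\leavevmode
\begin{description}
\item[C1.] Suppose that $\varphi$ has exactly one satisfying assignment, and that $S_y$ is cheap in $H_{\{y\}}$ for every $y\in\Fq$. Then $\bigcup_y Z(S_y)$ is revealing.
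\item[C2.] If $S$ is cheap in $H_{\Fq}$, then $Z(S)$ is revealing.
\end{description}
\end{lemma}
\begin{proof}
Both sets have size at most $q^2K\leq q^{L-1}$. We first consider a cheap set $S$ in an arbitrary $H_Y$, with a witnessing edge set $E'$.

Call a point $p$ \emph{clean} if all terminals of its checker are reached, and $S$ contains no node of this checker and no leaf with address $p$. At most $2K$ points are not clean. At a clean point, at least one literal of each variable is reached, so $E'$ contains at least $M$ edges of cost $\Lambda$ into the checker. Call a clean point \emph{good} if there are exactly $M$ such edges.

Let $b$ be the number of clean points that are not good, and let $r$ be the cost of the relay edges in $E'$. Then $r+\Lambda M(q^L-2K)+\Lambda b\leq W+q^L$. Since $2\Lambda MK\leq48Lq^{L-2}\leq q^L$, we get
\[
r+\Lambda b\leq(DL+2)q^L\leq3DLq^L .
\]
In particular $b\leq q^L/8$. As $2K\leq q^L/8$, at least $3/4$ of the points are good.

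At a good point $p$, exactly one literal of each variable is reached, and these literals satisfy $\psi_p$. They define a satisfying assignment $w_p$ of $\varphi$. For each $y\in Y$, the literal $z_v$ with $v=u(y,p,w_p)$ is reached, and hence so is the leaf $v$. Fix a path in $E'$ from $S$ to $v$. It lies in the relay and has at least one edge. Let $e(y,p)$ be its second node.

Let $U\subseteq Z(S)$ be the set of all nodes $e(y,p)$, and write $i(v)$ for the level of $v$. Every $v\in U$ is entered by an edge of $E'$ of cost $q^{L-i(v)}$, so
\begin{equation}\label{eq:volume}
\sum_{v\in U}q^{L-i(v)}\leq r\leq3DLq^L .
\end{equation}
Relay edges preserve $y$ and the tag, and they restrict the affine function. Therefore, for a nonempty prefix $x$ of $p$, writing $p=xp'$, we have
\begin{equation}\label{eq:entry}
e(y,p)=(y,x,w_p(y),g)\quad\text{with}\quad g(p')=g_{y,w_p}(x,p').
\end{equation}
For good $p$, call the pair $(y,p)$ \emph{faithful} if $g=g_{y,w_p}(x,\cdot)$, that is, if $e(y,p)=u(y,x,w_p)$. Otherwise call it \emph{unfaithful}. In both cases of the lemma, it suffices to find $q^L/4$ points that each lie in at least $q/2$ faithful pairs.

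\begin{description}
\item[C1.] Fix $y$ and apply the above to $S_y$, with $D=1$. All $w_p$ equal the unique satisfying assignment $w$. If $(y,p)$ is unfaithful and $e(y,p)=v$, then by~\eqref{eq:entry} two distinct affine functions determined by $v$ and $w$ agree at $p'$. For a given $v$, this happens for at most $q^{L-i(v)-1}$ points. By~\eqref{eq:volume}, there are at most $3Lq^{L-1}\leq q^L/12$ unfaithful pairs.

So, for every $y$, the pair $(y,p)$ is faithful for at least $2/3$ of all points. Let $\theta$ be the fraction of points that lie in at least $q/2$ faithful pairs. Then $2/3\leq\theta+(1-\theta)/2$, and $\theta\geq1/3$.

\item[C2.] Now $D=q$ and the assignments $w_p$ may differ. We use the tags to show that only a few of them matter at each address.

Let $U_x$ be the set of nodes of $U$ with address $x$. Call $x$ \emph{light} if $|U_x|\leq24Lq$. By~\eqref{eq:volume}, the sum of $|U_x|$ over the prefixes $x$ of a uniformly random point has expectation at most $3Lq$. Hence at most $1/8$ of the points have a prefix that is not light. Let $\mathcal P$ be the set of good points all of whose prefixes are light. Then $|\mathcal P|\geq\frac58q^L$.

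Call an assignment $w$ \emph{popular} at $x$ if, for at least $q/(4L)$ values $y$, the set $U_x$ contains a node of the form $(y,x,w(y),g)$. We claim that fewer than $J=192L^2$ assignments are popular at a light address. Indeed, the nodes of $U_x$ carry at most $24Lq$ pairs $(y,\tau)$, and the graphs of two distinct assignments, viewed as polynomials, share fewer than $N$ pairs. With $J$ popular assignments, inclusion--exclusion would give
\[
24Lq\geq J\frac q{4L}-\binom J2N=48Lq-\binom J2N,
\]
which is false because $q>J^2N$.

Consider an unfaithful pair $(y,p)$ with $p\in\mathcal P$, and let $x$ be the address of $e(y,p)$. Call the pair an \emph{accident} if $w_p$ is popular at $x$. A point has $L$ nonempty prefixes. By~\eqref{eq:entry} and the definition of popularity, each $p\in\mathcal P$ lies in at most $L\cdot q/(4L)=q/4$ unfaithful pairs that are not accidents.

To count accidents, fix the node $v=e(y,p)$, which determines $y$ and $x$, and fix the popular assignment $w_p$. As in C1, at most $q^{L-i(v)-1}$ points are possible. By~\eqref{eq:volume}, there are at most $3JLq^L$ accidents. So the fraction of all points that lie in more than $q/4$ accidents is at most $12JL/q\leq1/8$. At least $q^L/2$ points of $\mathcal P$ remain, and each lies in at least $q/2$ faithful pairs.\qedhere
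\end{description}
\end{proof}

\paragraph{Constructive and Destructive Election Control}
We now convert reachability of terminals into seats.

\begin{lemma}\label{lem:election}
Fix $t\geq2$, $k\geq1$, $f$, and the kind of campaign. There is a constant $\gamma\geq1$ with the following property. Let $H$ be a graph with $\nu$ nodes, edge weights in $[0,1]$, and at least $\gamma$ terminals. In polynomial time one can build an election with at most $\gamma\nu$ voters, whose weights are $1$ or weights of $H$, and in which $\MoV(S)=2\,\DoW(S)=2k\Pi(S)$ for a function $\Pi$ such that:
\begin{enumerate}
\item[(i)] for every set $S_0$ of nodes there is a set $S$ of $|S_0|$ voters with
$\Pi(S)\geq\Pr[S_0\text{ activates all terminals of }H]$;
\item[(ii)] from every set $S$ of voters one can compute a set $\bar S$ of at most $|S|$ nodes with
$\Pi(S)\leq\Pr[\bar S\text{ misses fewer than }\gamma(|S|+1)\text{ terminals of }H]$.
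\end{enumerate}
The number of voters does not depend on the weights of $H$.
\end{lemma}
\begin{proof}
Let $\sigma$ be a permutation of the candidates with one cycle on the targets and one cycle on the opponents. The \emph{block} of a list $\pi$ consists of $(t-1)k$ voters with lists $\sigma^j(\pi)$, $0\leq j<(t-1)k$, joined in a directed cycle of weight $1$. Its voters are active together. The update rule commutes with $\sigma$. So a block, active or not, gives the same score to all targets and the same score to all opponents. The first score minus the second is the \emph{lead} of the block. Let the constant $\mu$ bound the absolute value of all leads.

In an election made of blocks, $C_1$ wins all seats if the total lead is nonnegative, and $C_2$ wins all seats otherwise. We use three lists.
\begin{itemize}
\item The \emph{top} list has the targets in the first $k$ positions. Its lead is positive, since $f$ is not constant. A constructive campaign does not change it.
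\item The \emph{bottom} list has the targets in the last $k$ positions. Its lead is negative, and a destructive campaign does not change it.
\item For the \emph{sensitive} list choose $j$ with $f(j)>f(j+1)$. In the constructive case, put an opponent in position $j$ and a target in position $j+1$. Activation then raises the lead by a constant $\delta>0$. In the destructive case, exchange the two. Activation then lowers the lead by a constant $\delta>0$.
\end{itemize}

Replace each terminal by a sensitive block. Replace each other node by a top block in the constructive case, and by a bottom block in the destructive case. Each edge of $H$ becomes one edge of the same weight between the corresponding blocks.

Next add isolated top and bottom blocks. Consider the total lead when all terminals are active and the isolated blocks are not. In the constructive case, add bottom blocks until it is negative and then top blocks until it is nonnegative, so that it lies in $[0,\mu)$. In the destructive case, proceed in the opposite order, so that it lies in $[-\mu,0)$. This takes $O(\nu)$ blocks. Choose $\gamma>2\mu/\delta$ so large that there are at most $\gamma\nu$ voters.

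The campaign \emph{succeeds} if the final lead is nonnegative in the constructive case, or negative in the destructive case. Let $\Pi(S)$ be the probability of success. If all terminals are active and no isolated block is, the campaign succeeds. This proves (i).

If $m$ terminals are inactive and $s$ isolated blocks are active, success requires $\delta m\leq\mu+2\mu s$, and hence $m<\gamma(s+1)$. Since $s\leq|S|$, this proves (ii), with $\bar S$ the set of nodes whose blocks meet $S$. It also shows that the empty seed set does not succeed. Success therefore moves all $k$ seats between $C_2$ and $C_1$, and failure moves none. This gives $\DoW=k\Pi$ and $\MoV=2k\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Choose the constant $L>\kappa$ so that
\begin{equation}\label{eq:L}
(L+\kappa+1)(1-\eps)+1\leq L-\kappa-1 .
\end{equation}
Formulas of bounded size can be solved directly, so we assume $q>2\gamma^2$.

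Give an edge of cost $z$ in $H_Y$ the weight $2^{-\Gamma z}$, apply Lemma~\ref{lem:election}, and set $B=D\leq q$. The number of voters is $n\leq\gamma q^{L+\kappa}$, independently of $\Gamma$. Take $\Gamma=q^\kappa+n^d$. The weights have polynomially many bits, and for $\alpha=2^{-n^d}$ we have
\begin{equation}\label{eq:Gamma}
2^{\,q^{L+\kappa}-\Gamma q^L}<\alpha .
\end{equation}

Suppose that $\varphi$ is satisfiable and that an $(\alpha,n^{1-\eps})$-approximation returns $S$. We claim that $\bar S$ is cheap. By~\eqref{eq:L}, $|S|\leq\gamma q^{L-\kappa-1}$, so $|\bar S|\leq\gamma(|S|+1)\leq K$. By Lemmas~\ref{lem:yes} and~\ref{lem:election}(i), some $B$ seeds succeed with probability at least $2^{-\Gamma W}$. Hence $\Pi(S)\geq\alpha2^{-\Gamma W}$.

If $\bar S$ were not cheap, every edge set through which it reaches all but at most $K$ terminals would cost more than $W+q^L$. There are at most $2^{q^{L+\kappa}}$ edge sets. Lemma~\ref{lem:election}(ii), a union bound and~\eqref{eq:Gamma} would give
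\[
\Pi(S)\leq2^{q^{L+\kappa}}\,2^{-\Gamma(W+q^L)}<\alpha2^{-\Gamma W},
\]
a contradiction. This proves the claim.

(a) Run the approximation with $Y=\Fq$. If $\varphi$ is satisfiable, then $Z(\bar S)$ is revealing by case C2 of Lemma~\ref{lem:sound}, and Lemma~\ref{lem:decode} finds a satisfying assignment. The procedure runs in polynomial time on every formula and verifies its output, so it decides satisfiability.

(b) Run the approximation on the $q$ instances with $Y=\{y\}$, each of which has $B=1$. If $\varphi$ has exactly one satisfying assignment, case C1 of Lemma~\ref{lem:sound} and Lemma~\ref{lem:decode} find it. By the theorem of Valiant and Vazirani~\cite{VV}, a polynomial-time algorithm that distinguishes uniquely satisfiable from unsatisfiable CNF formulas implies $\NP=\RP$.

(c) Take $\Gamma=q^{\kappa+2}$. Before applying Lemma~\ref{lem:election}, replace each edge of cost $z>0$ by a path of $\Gamma z$ edges of weight $1/2$. These paths are entirely live with probability $2^{-\Gamma z}$, independently. Move each node of $\bar S$ that lies inside a path to the end of that path. This can only enlarge the set of terminals reached, so Lemma~\ref{lem:election}(ii) holds with a set $\bar S$ of nodes of $H_Y$.

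Now $n\leq\gamma\Gamma q^{2L+\kappa}=\gamma q^{2(L+\kappa+1)}$. Thus $\Gamma q^L>q^{L+\kappa}+\sqrt n$, which is~\eqref{eq:Gamma} for $\alpha=2^{-\sqrt n}$. By~\eqref{eq:L}, we again have $n^{1/2-\eps}B\leq\gamma q^{L-\kappa-1}$. The claim and its two consequences follow as before.
\end{proof}

Part (b) does not contradict the fact that there are only $n$ single seeds to try. Comparing them requires estimating very small probabilities, which sampling cannot do in polynomial time.

\section{Gaps of Whole Seats}\label{sec:seats}
We turn to instances with a large optimum, under plurality. With three parties, the margin of victory is not monotone in the seed set, because a campaign can move seats between opponents. As a result, no increase of the budget is enough.

\begin{thrm}\label{th:mov}
Fix $t\geq3$ and $k\geq2$. For deterministic plurality instances of \CMEC{} or of \DMEC, it is $\NP$-hard to distinguish the case in which some $B$ seeds have $\MoV=\lfloor k/2\rfloor$ from the case in which every $S\subseteq V$ has $\MoV(S)=0$. Hence, unless $P=\NP$, there is no $(\alpha,\rho)$-approximation for any $\alpha>0$ and any $\rho$.
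\end{thrm}
\begin{proof}
We reduce from the problem of deciding whether a graph with $m$ edges has a clique of size $s$, where $1\leq\binom s2\leq m$. A \emph{unit} is a fixed group of voters, specified below. For each vertex, join the voters of $m+1$ units in a directed cycle. For each edge, join the voters of one unit in a directed cycle, and add an edge from this cycle to the cycle of each endpoint.

Let $U$ be the number of units, let $X$ be the number of active units, and put $X^*=s(m+1)+\binom s2$ and $B=\binom s2$. If $X=X^*$, then exactly $s$ vertex cycles and $\binom s2$ edge cycles are active, and they form a clique. Conversely, one seed in each edge cycle of an $s$-clique gives $X=X^*$.

Let $\ell=\lfloor k/2\rfloor$. It remains to make $\MoV$ equal to $\ell$ if $X=X^*$, and to $0$ otherwise. We can add votes to any opponent by isolated voters whose first two choices are opponents. Activation does not change these votes. Let $A=2kU+X^*+2$. In both cases below, the opponents that we do not mention get no votes, and those that we mention always beat every target.

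\begin{description}
\item[Constructive.] A unit has $k$ voters, and the list of the $i$-th begins with $c_i^2\succ c_i^1$. Add votes so that $c_i^2$ has score $A+U-X-1$ for $i\leq\ell$ and $A+U-X$ for $i>\ell$, and so that every $c_i^3$ has score $A+U-X^*$.

If $X<X^*$, then $C_2$ wins all seats. If $X>X^*$, then $C_3$ does. If $X=X^*$, then $C_2$ wins $k-\ell$ seats and $C_3$ wins $\ell\leq k-\ell$.

\item[Destructive.] A unit has $k+2\ell$ voters, all with first choice $c_1^1$. Each $c_i^2$ is the second choice of one of them, and each $c_i^3$ with $i\leq\ell$ is the second choice of two. Add votes so that every $c_i^2$ has score $A+X$, and so that $c_i^3$ has score $A-X^*+2X$ for $i\leq\ell$ and $A+X^*$ for $\ell<i\leq2\ell$.

If $X=X^*$, these candidates tie and $C_2$ wins all seats. Otherwise, exactly $\ell$ members of $C_3$ are ahead of the members of $C_2$, and $C_2$ wins $k-\ell\geq\ell$ seats.
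\end{description}
Before the campaign, $X=0<X^*$. So in both cases $\MoV$ has the required values.
\end{proof}

The difference of winners is monotone, so this argument does not apply to it. When $k$ may grow, we can instead let many candidates compete for the last seat. Logarithms are in base two.

\begin{thrm}\label{th:seat}
Fix $t\geq2$ and $\eps\in(0,1/2)$. Consider plurality instances of \CDW{} or of \DDW{} with $k$ part of the input and all weights in $\{1/2,1\}$. It is $\NP$-hard to distinguish the case in which some $B$ seeds have $\DoW\geq1-\eps$ from the case in which every set of at most $2^{\log^{1-\eps}n}B$ seeds has $\DoW\leq\eps$.
\end{thrm}
\begin{proof}
We use the following theorem of Dinur et al.~\cite{DFKRS} (see also~\cite[Theorem~1.5]{DHK}). For each $\beta\in(0,1)$ there is a constant $d$ such that a formula of size $s$ can be transformed in polynomial time into $m$ constraints, each on between $1$ and $d$ variables over an alphabet $\Sigma$ of size $\mathrm{poly}(s)$. If the formula is satisfiable, then all constraints can be satisfied together. Otherwise, no assignment satisfies more than a fraction $\delta=2^{-\log^\beta s}$ of them.

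We may assume that $\eps$ is rational and $s$ is large. By repeating the constraints, we may also assume $m\geq s$. Take $\beta=1-\eps/3$ and put
\[
\rho=2^{\lceil\log^{1-\eps/2}s\rceil},\quad K=\rho(d+1)m,\quad Z=(Km)^2,\quad\lambda=\lceil\ln(1/\eps)\rceil .
\]
Let $\xi$ be the number of heads in $Z$ fair coin tosses, and let $\tau\in\{0,\dots,Z\}$ be the largest integer with $\Pr[\xi\geq\tau]\geq\lambda/m$. Each value of $\xi$ has probability at most $1/\sqrt Z$, so
\begin{equation}\label{eq:coins}
\Pr[\xi\geq\tau-K]\leq(\lambda+2)/m .
\end{equation}

\emph{The network.} Let $\deg x$ be the number of constraints that contain the variable $x$. For each $x$ and each $a\in\Sigma$, create $\deg x$ \emph{selectors}. Create a root and, for each constraint, $Z$ \emph{coins}, each with an edge of weight $1/2$ from the root. Set $B=1+\sum_x\deg x\leq(d+1)m$.

A \emph{term} $\theta$ is a constraint together with an assignment to its variables that satisfies it. The selectors of $\theta$ are all the selectors of the pairs $(x,a)$ in this assignment. Each term has its own \emph{supporters}, each with a single incoming edge, of weight $1$. One supporter is attached to each coin of its constraint, and $2Z$ are attached to each of its selectors. Let $n_\theta>0$ be the number of supporters of the second kind.

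\emph{The election.} Let $k$ be the number of terms plus two. Let $\Theta$ be $2K+1$ plus the number of voters created so far. In the constructive case, call $C_1$ the \emph{challenger} and $C_2$ the \emph{incumbent}. In the destructive case, exchange these names. Choose distinct challenger candidates $c_\theta$ for the terms, and a further challenger candidate $c_0$. The first $k-1$ incumbent candidates are \emph{strong}, and the last one is \emph{weak}.

The root, the coins and the selectors rank $c_0$ first. The supporters of $\theta$ rank a strong candidate first and $c_\theta$ second. Add $3\Theta$ isolated voters for each strong candidate and $\Theta$ for the weak one, all with second choice $c_0$. Finally, add $\Theta-n_\theta-\tau$ isolated voters for each $c_\theta$, and one more in the destructive case.

Activation never changes a vote for a challenger candidate, and it moves every other vote to the second choice. Let $|S|\leq K$. The strong candidates have more than $2\Theta$ votes and all others have at most $2\Theta$, so the strong candidates win. The weak candidate is ahead of $c_0$ and of all candidates without votes. Thus the challenger wins one seat if, for some term $\theta$,
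\begin{equation}\label{eq:overtake}
\#\{\text{active supporters of }\theta\}+\#\{\text{seeded voters of the weak candidate}\}\geq n_\theta+\tau,
\end{equation}
and otherwise it wins none. In particular, it wins none when $S=\emptyset$. So $\DoW(S)$ is the probability that~\eqref{eq:overtake} holds for some $\theta$. Moreover $n=\mathrm{poly}(s)$, so $2^{\log^{1-\eps}n}B\leq K$ for large $s$.

\emph{Satisfiable case.} Seed the root and the selectors of a satisfying assignment. Each constraint has at least $\tau$ active coins with probability at least $\lambda/m$, independently of the others, and then one of its terms satisfies~\eqref{eq:overtake}. So $\DoW\geq1-e^{-\lambda}\geq1-\eps$.

\emph{Unsatisfiable case.} Let $|S|\leq K$. Selectors have no incoming edges. If some selector of $\theta$ is not in $S$, the left side of~\eqref{eq:overtake} is at most $n_\theta-2Z+Z+K<n_\theta$. Call a constraint \emph{covered} if it has a term whose selectors are all in $S$. Then~\eqref{eq:overtake} requires a covered constraint with at least $\tau-K$ live edges into its coins. By~\eqref{eq:coins}, $\DoW(S)$ is at most $\lambda+2$ times the fraction of covered constraints.

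Let $L_x$ be the set of $a\in\Sigma$ such that all selectors of $(x,a)$ are in $S$. Then $\sum_x|L_x|\deg x\leq K$. Put $\eta=\eps/(2\lambda+4)$ and $\ell=\rho(d+1)/\eta$. By Markov's inequality, all but an $\eta$ fraction of the constraints contain only variables with $|L_x|\leq\ell$. Assign to each $x$ an independent uniform element of $L_x$, or any symbol if $L_x$ is empty. This satisfies each such covered constraint with probability at least $\ell^{-d}$. So the fraction of covered constraints is at most $\eta+\delta\ell^d$, which is at most $2\eta$ for large $s$. Hence $\DoW(S)\leq\eps$.
\end{proof}

\section{When Extra Seeds Suffice}\label{sec:upper}
Two routine upper bounds show that, for the difference of winners, Theorem~\ref{th:main} has the best possible exponent and needs random diffusion.

\begin{thrm}\label{th:upper}
\CDW{} and \DDW{} have a $(1,n)$-approximation. For fixed $t$, $k$ and $f$, their deterministic instances have a $(1,O(\log n))$-approximation.
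\end{thrm}
\begin{proof}
Call the targets \emph{favored} in the constructive case, and the opponents favored in the destructive case. The favored candidates win at least $j\geq1$ seats if and only if there are a set $I$ of $j$ favored candidates and a set $I'$ of $k-j$ unfavored ones such that every $c\in I$ is ahead of every unfavored $c'\notin I'$, after tie-breaking. Activating a voter adds a nonnegative integer, which depends only on that voter, to the score difference of each such pair $(c,c')$. So $\DoW$ is monotone, and $S=V$ is a $(1,n)$-approximation.

In a deterministic instance, the total increase for a pair is a weighted coverage function of $S$. Truncate it at the nonnegative amount needed to put $c$ ahead of $c'$, and let $z(S)$ be the sum over the pairs of $(I,I')$. Then $z$ is integral, monotone and submodular, with $z(\emptyset)=0$ and $z(V)\leq an$ for a constant $a\geq 1$. For such a function, the greedy algorithm finds a set with $z(S)=z(V)$ that is at most $1+\ln(an)$ times as large as the smallest one~\cite{Wo}. Run it for each of the constantly many pairs $(I,I')$. Return the best of $\emptyset$ and the resulting sets of size at most $(1+\ln(an))B$. The pair that certifies an optimal solution yields a set of this size and of at least the optimal value.
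\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}
Unless $P=\NP$, the four multi-winner control problems of~\cite{AD} admit no multiplicative approximation even with $n^{1-\eps}$ times the budget. This holds for every fixed number of seats, at least two parties, and every non-constant scoring rule. For the difference of winners the exponent is optimal. For the margin of victory under plurality, with at least three parties and two seats, no budget suffices.

Two questions remain open. We do not know whether the exponent $1/2$ is optimal for the difference of winners when the weights are in $\{1/2,1\}$. We also do not know whether the gap of one seat in Theorem~\ref{th:seat} remains $\NP$-hard under a polynomial violation of the budget.

\begin{thebibliography}{99}
\bibitem{AD} M. Abouei Mehrizi, G. D'Angelo, Multi-winner election control via social influence, arXiv:2005.04037 (2020). Conference version in SIROCCO 2020.
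\bibitem{AD2} M. Abouei Mehrizi, G. D'Angelo, Multi-winner election control via social influence: hardness and algorithms for restricted cases, Algorithms 13 (2020).
\bibitem{Be} E. R. Berlekamp, Factoring polynomials over large finite fields, Math. Comp. 24 (1970).
\bibitem{CFGL} M. Castiglioni, D. Ferraioli, N. Gatti, G. Landriani, Election manipulation on social networks: seeding, edge removal, edge addition, J. Artif. Intell. Res. 71 (2021) 1049--1090.
\bibitem{CCDP} F. Cor\`o, E. Cruciani, G. D'Angelo, S. Ponziani, Exploiting social influence to control elections based on scoring rules, IJCAI 2019.
\bibitem{DFKRS} I. Dinur, E. Fischer, G. Kindler, R. Raz, S. Safra, PCP characterizations of NP: toward a polynomially-small error-probability, Comput. Complexity 20 (2011).
\bibitem{DHK} I. Dinur, P. Harsha, G. Kindler, Polynomially low error PCPs with polyloglog $n$ queries via modular composition, STOC 2015, arXiv:1505.06362.
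\bibitem{DS} I. Dinur, S. Safra, On the hardness of approximating label-cover, Inform. Process. Lett. 89 (2004).
\bibitem{GUV} V. Guruswami, C. Umans, S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes, J. ACM 56 (2009).
\bibitem{HK} X. He, D. Kempe, Robust influence maximization, KDD 2016, arXiv:1602.05240.
\bibitem{JN} D. S. Johnson, K. A. Niemi, On knapsacks, partitions, and a new dynamic programming technique for trees, Math. Oper. Res. 8 (1983).
\bibitem{KKT} D. Kempe, J. Kleinberg, \'E. Tardos, Maximizing the spread of influence through a social network, Theory Comput. 11 (2015).
\bibitem{PV} F. Parvaresh, A. Vardy, Correcting errors beyond the Guruswami--Sudan radius in polynomial time, FOCS 2005.
\bibitem{Sh} V. Shoup, New algorithms for finding irreducible polynomials over finite fields, Math. Comp. 54 (1990).
\bibitem{S} D. Sivakumar, On membership comparable sets, J. Comput. System Sci. 59 (1999).
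\bibitem{U} C. Umans, Hardness of approximating $\Sigma_2^p$ minimization problems, FOCS 1999.
\bibitem{VV} L. G. Valiant, V. V. Vazirani, NP is as easy as detecting unique solutions, Theoret. Comput. Sci. 47 (1986).
\bibitem{WV} B. Wilder, Y. Vorobeychik, Controlling elections through social influence, AAMAS 2018, arXiv:1711.08615.
\bibitem{Wo} L. A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, Combinatorica 2 (1982).
\bibitem{ZCSWZ} P. Zhang, W. Chen, X. Sun, Y. Wang, J. Zhang, Minimizing seed set selection with probabilistic coverage guarantee in a social network, KDD 2014, arXiv:1402.5516.
\end{thebibliography}
\end{document}
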